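# POINTWISE CONFIDENCE SCORES WITH OPTIMAL SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A confidence score is a lower bound, computed from training data, on the probability of a label at a given test point. Ananthakrishnan, Ben-David and Lechner showed that for Lipschitz labeling rules on the cube, a large enough sample gives scores that are valid at each point and nearly tight at most points. We determine which kinds of prior knowledge allow this under every marginal distribution. They are exactly the families of labeling rules whose scale-sensitive star number is finite at all scales. Our main theorem shows that for every convex family this number also gives the sample complexity, with universal constants and with no entropy term or logarithm of the sample size. Without convexity there can be an exponential gap. For Lipschitz rules on any totally bounded metric space we find the exact leading constant. In Euclidean space this constant is explicit up to dimension three, and in general it is governed by the density of sphere packings.

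## 1 Introduction

A bound on the average error of a classifier does not tell its user whether to act on one particular prediction. Ananthakrishnan, Ben-David and Lechner [1] therefore asked for scores that do not overstate the probability of a label at any given point, and that understate it only slightly at most points.

Their main result (Theorems 1 and 2 of [1]) provides such scores for $\lambda$-Lipschitz labeling rules on $[0,1]^d$. It says that some sample size yields accuracy $\epsilon$ outside a set of mass $\alpha$, with failure probability $\delta$. With their choice of grid, this sample size is at least $(\lambda/\epsilon)^{8d}$.

What must the learner know for such a theorem to hold, and how much data is then needed? We answer this for four types of prior knowledge.

**An arbitrary family of labeling rules.** The conclusion of [1] holds for a family $\mathcal F$, with a sample size independent of the distribution, if and only if the star number $\mathfrak s_{\mathcal F}(\epsilon)$ is finite for all $\epsilon$ (Section 4.1).

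**A convex family.** This is our main result (Section 4.2). If $\mathcal F$ is closed under mixtures, then
$$O\big(\mathfrak s_{\mathcal F}(\epsilon)\ln(1/\delta)/\alpha\big)$$
examples suffice. For constant $\alpha$ and $\delta$, this is optimal for every convex family and every $\epsilon$. The factors $1/\alpha$ and $\ln(1/\delta)$ are necessary too, after a slight change of scale, unless the star number is $O(1/\epsilon^2)$.

**Lipschitz rules.** On a general metric space the sample complexity is $(1+o(1))D\ln(1/\delta)/(2\epsilon^2\alpha)$, where $D$ is a capacity of the space. A single pass over the sample attains it (Section 5).

**Monotone or convex rules.** The optimal dependence on $\epsilon$ is $\epsilon^{-3}$ for monotone rules on the line and $\epsilon^{-2-d/2}$ for convex Lipschitz rules in dimension $d$ (Section 6).

All proofs are in the appendix.

## 2 Related work

The closest work is [1], together with its extension [2]. We keep the two guarantees of its Lipschitz theorems, replace their hypothesis by a necessary and sufficient one, and find the sample size.

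**Selective classification and star numbers.** Without label noise, our problem is the perfect selective classification of El-Yaniv and Wiener [3]. Its distribution-free behavior is governed by the star number of Hanneke and Yang [4, 5].

Foster et al. [6] introduced a scale-sensitive star number, of which ours is a Hellinger variant, and bounded a disagreement coefficient by its square. The intervals used in [6, 7] are ranges of least squares confidence sets. The resulting bounds multiply the disagreement coefficient by $\log|\mathcal F|$ or a similar complexity term. We show that for convex families no such term is needed, and that the dependence on the star number is linear.

**Confidence intervals over convex classes.** Donoho [8] and Juditsky and Nemirovski [9] give nearly optimal intervals of fixed length. These work well for centrally symmetric classes, for which the center is essentially the hardest case [10]. For general convex families they can be vacuous at every point (Example 1).

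Cai and Low [11] adapt to nested subclasses, and to finitely many arbitrary subclasses at a cost that must grow with their number. Adaptation to each individual function is known for monotone and convex regression on the line with regular design [12]. Our intervals are short at most points for every member of every convex family, under any marginal.

For Lipschitz rules, the exponent $d+2$ is classical [13], as are the triangular weights we use [14, 8]. Local rates for irregular designs on the line appear in [15]. Our contribution in this case is the exact worst case over marginals.

**Techniques.** We use leave-one-out symmetrization [16], intervals obtained by betting [17], and the saddle-point form of the Hellinger affinity [9]. Passing to a Bayesian problem by the minimax theorem is a device from bandit theory [18]. The recursion over doubling epochs is in the spirit of [5].

## 3 Problem definition

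A distribution over $X\times\{0,1\}$ is given by a marginal $\mu$ and a labeling rule $f(x)=\Pr[y=1\mid x]$. The learner knows a family $\mathcal F$ of measurable functions $X\to[0,1]$ that contains $f$, and knows nothing about $\mu$.

For $z\in X^n$, the *trace* of $\mathcal F$ on $z$ is $\{(f(z_1),\dots,f(z_n)):f\in\mathcal F\}$. As a standing regularity condition, traces are closed, and some countable $\mathcal F_0\subseteq\mathcal F$ has traces dense in those of $\mathcal F$. All the concrete families below satisfy this.

An *estimator* maps a sample of $m$ i.i.d. examples and a point $x$ to a closed, possibly empty, interval $I(x)$. It may be randomized. Estimators correspond to the confidence scores $C(x,y)$ of [1] through $I(x)=[C(x,1),\,1-C(x,0)]$. Neither score overestimates exactly when $f(x)\in I(x)$.

Throughout, $0<\epsilon\le\frac12$, $0<\alpha\le\frac14$ and $0<\delta\le\frac1{50}$. An interval is *wide* if its length is at least $2\epsilon$, and *narrow* otherwise.

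**Definition 1** (Sample complexity). *An estimator is* good *if both of the following hold for every $\mu$ and every $f\in\mathcal F$.*

1. *No overestimation: for each $x\in X$, $\Pr[f(x)\notin I(x)]\le\delta$.*
2. *Non-redundancy: with probability at least $1-\delta$, $\mu\{x:I(x)\text{ is wide}\}\le\alpha$.*

*We write $m_{\mathcal F}(\epsilon,\alpha,\delta)$ for the least sample size at which a good estimator exists.*

Up to the strictness of inequalities, these are the conclusions of Theorems 1 and 2 of [1], where $\epsilon$ and $\alpha$ are called $\epsilon_c$ and $\epsilon_x$.

**Example 1.** *Let $\mathcal F$ be the nondecreasing rules on $[0,1]$, and let $\mu$ be uniform. The rules $\mathbb 1[z\ge x]$ and $\mathbb 1[z>x]$ generate the same distribution. Under either of them, $I(x)$ must contain both $0$ and $1$ with probability at least $1-2\delta$. This holds for every $x$. So an estimator whose lengths do not depend on the labels, like that of [1], is never good. On the other hand, a single monotone rule has few large jumps, and the labels can reveal where they are.*

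## 4 Confidence scores for families of labeling rules

Let $H(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ be the squared Hellinger distance between two coins.

**Definition 2** (Star number). *A sequence $x_1,\dots,x_s$, with repetitions allowed, is an $\epsilon$-star if there are a center $f\in\mathcal F$ and rules $g_i,h_i\in\mathcal F$ such that, for every $i$,*
$$g_i(x_i)-h_i(x_i)\ge2\epsilon,\qquad \sum_{j\ne i}\Big[H\big(f(x_j),g_i(x_j)\big)+H\big(f(x_j),h_i(x_j)\big)\Big]\le1 .$$
*We call the sum the* cost *of $i$. The star number $\mathfrak s_{\mathcal F}(\epsilon)$ is the supremum of the lengths of $\epsilon$-stars.*

Informally, the value at each point of a star remains uncertain after one label has been seen at each of the other points. A subsequence of a star is a star.

### 4.1 Arbitrary families

**Theorem 1.** *Every family satisfies $m_{\mathcal F}(\epsilon,\alpha,\delta)\ge\mathfrak s_{\mathcal F}(\epsilon)/50$. Moreover, $m_{\mathcal F}$ is finite for all $\epsilon,\alpha,\delta$ if and only if $\mathfrak s_{\mathcal F}(\epsilon)$ is finite for all $\epsilon$. In that case a finite sample also suffices when no overestimation is required at all points simultaneously.*

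For general families, the star number at a given scale does not determine the sample size.

**Observation 1.** *For every large $T$ there is a family on $T$ points with $\mathfrak s_{\mathcal F}(\frac14)=O(\log T)$ and $m_{\mathcal F}(\frac14,\alpha,\delta)\ge\sqrt{T/2}$.*

### 4.2 Convex families

**Theorem 2** (Main theorem). *There are universal constants $c,C>0$ such that the following hold for every convex family $\mathcal F$ on any domain.*

*(a) For all $\epsilon,\alpha,\delta$,*
$$\frac{\mathfrak s_{\mathcal F}(\epsilon)}{50}\ \le\ m_{\mathcal F}(\epsilon,\alpha,\delta)\ \le\ C\,\frac{\mathfrak s_{\mathcal F}(\epsilon)\ln(1/\delta)}{\alpha}.$$

*(b) If $0<\eta\le1$ and $\mathfrak s_{\mathcal F}((1+\eta)\epsilon)\ge1000/(\eta\epsilon)^2$, then*
$$m_{\mathcal F}(\epsilon,\alpha,\delta)\ \ge\ \frac{c}{\ln(2/\eta)}\cdot\frac{\mathfrak s_{\mathcal F}((1+\eta)\epsilon)\ln(1/\delta)}{\alpha}.$$

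Some size condition is needed in (b), since constant rules require only $O(\ln(1/\delta)/\epsilon^2)$ examples for any $\alpha$.

The difficulty in the upper bound is that the best test at a point depends on the unknown center, and estimating the center would bring in the entropy of $\mathcal F$. We avoid this by first supposing that the rule is drawn from a known prior. The next label then follows the posterior mean exactly. By convexity, that mean belongs to the family and can serve as the center. The minimax theorem removes the prior afterwards.

We work on $n=2^{L+1}\ge4$ points. Let $Q\subseteq[0,1]^n$ be compact and convex, viewed as a family on $[n]$. Suppose that $Q$ is *$s$-thin* for an integer $s\ge1$, meaning that no $s+1$ distinct coordinates form an $\epsilon$-star. For $f\in Q$, $R\subseteq[n]$ with $|R|\ge n/2$, and $i\in R$, let
$$\Gamma(f,R,i)=\min\Bigg\{1,\ \min_{\substack{g,h\in Q\\ g_i-h_i\ge2\epsilon}}\ \frac1{|R|-1}\sum_{j\in R\setminus\{i\}}\big[H(f_j,g_j)+H(f_j,h_j)\big]\Bigg\},$$
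where $\min\emptyset=\infty$. This measures how informative one label is about coordinate $i$. It is seldom small.

**Lemma 1.** *For $\tau\ge1/n$, at most $4s\tau|R|$ indices $i\in R$ have $\Gamma(f,R,i)\le\tau$.*

Write $\mathbb E_g$ for expectation over $(j,y)$, where $j$ is uniform on $R\setminus\{i\}$ and $y\sim\mathrm{Bernoulli}(g_j)$. The next lemma gives two bets that are valid for all of $Q$ and make progress under $f$.

**Lemma 2.** *For each $(f,R,i)$ there are $b\ge0$ and real functions $A,B$ of $(j,y)$ such that*
$$\mathbb E_g\,e^{bg_i-A}\le1\quad\text{and}\quad\mathbb E_g\,e^{B-bg_i}\le1\qquad\text{for all }g\in Q,\tag{1}$$
$$\mathbb E_f\,e^{(A-B-2\epsilon b)/2}\le e^{-\Gamma(f,R,i)/2}.\tag{2}$$

**Algorithm 1** Leave-one-out interval for a given prior

> **Input:** A finitely supported prior $\pi$ on $Q$, a target $i$, and labels $(y_j)_{j\ne i}$.
>
> Set $R=[n]$. **For** epochs $k=L,L-1,\dots,1$:
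>
> 1. Repeat the following step $2^{L-k}$ times.
>    - Let $\bar f$ be the posterior mean given all labels read so far, or a fixed element of $Q$ if these labels have probability zero.
>    - Take $b,A,B$ from Lemma 2 for $(\bar f,R,i)$.
>    - Draw $j$ uniformly from $R\setminus\{i\}$. Record $b$, $A(j,y_j)$ and $B(j,y_j)$, and remove $j$ from $R$.
> 2. Summing over the steps of this epoch only, set
> $$J_k=\Big\{\theta\in[0,1]:\ \sum(b\theta-A)\le k+3,\ \ \sum(B-b\theta)\le k+3\Big\}.$$
>
> **Return** the first narrow $J_k$, or $[0,1]$ if there is none.

Restarting the sums in each epoch is what avoids a factor $\log(n/s)$ in the following bound.

**Lemma 3.** *Some finite mixture of copies of Algorithm 1, run with different priors, has the following properties for every $g\in Q$, when the labels $y_j\sim\mathrm{Bernoulli}(g_j)$ are independent.*

1. *For each target $i$, the output misses $g_i$ with probability at most $1/10$.*
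2. *For a uniformly random target, the output is wide with probability at most $2000s/n$.*

The upper bound of Theorem 2 follows by symmetrization and a vote. The resulting estimator is randomized, and we do not claim that it is computationally efficient.

## 5 Confidence scores under Lipschitz assumption

Let $X$ be a totally bounded metric space, let $\mathcal F$ consist of all $\lambda$-Lipschitz rules, and let $\epsilon\le\frac14$. Put $r=\epsilon/\lambda$ and define
$$K(x,z)=\Big(1-\frac{\operatorname{dist}(x,z)}r\Big)_+,\qquad \frac1D=\inf_\nu\iint K^2\,d\nu\,d\nu ,$$
where $\nu$ ranges over probability measures on $X$. We call the double integral the *energy* of $\nu$. The capacity $D$ is the maximum diversity of the kernel $K^2$, in the sense of Leinster and Meckes [19]. Let $M$ be the largest number of points at mutual distances at least $2r$, and let $a=\ln(2/\delta)/(2\epsilon^2)$.

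**Algorithm 2** Lipschitz interval

> **Input:** A test point $x$ and a sample $(x_i,y_i)_{i=1}^m$.
>
> Set $K_i=K(x,x_i)$, $W=\sum_iK_i$ and $V=\sum_iK_i^2$.
>
> **If** $V\le a$, **return** $[0,1]$.
>
> **Otherwise return** the interval with center $\sum_iK_iy_i/W$ and half-width $\epsilon\,(W-V+\sqrt{aV})/W$.

**Theorem 3.** *Algorithm 2 is good whenever*
$$m\ge(1+\epsilon)\frac D\alpha\Big(\sqrt a+\sqrt{\ln\tfrac2{\delta\epsilon}}\Big)^2 .$$
*If $M\ge2$, this sample size is optimal up to a universal constant. As $\epsilon,\delta\to0$ and $M\to\infty$, uniformly in $X$, $\lambda$ and $\alpha$,*
$$m_{\mathcal F}(\epsilon,\alpha,\delta)=(1+o(1))\,\frac{D\ln(1/\delta)}{2\epsilon^2\alpha}.$$

We now return to the cube. Let $\omega_d$ be the volume of the unit ball, and let $\Delta_d$ be the optimal density of a sphere packing in $\mathbb R^d$.

**Theorem 4.** *Let $X=[0,1]^d$ with the Euclidean metric, and fix $\lambda$. There is a constant $\kappa_d$ such that, as $\epsilon,\delta\to0$,*
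$$m_{\mathcal F}(\epsilon,\alpha,\delta)=(1+o(1))\,\frac{\kappa_d\,\lambda^d\ln(1/\delta)}{2\alpha\,\epsilon^{d+2}}.$$
*We have $\kappa_d\ge(d+1)(d+2)/(2\omega_d)$, with equality if and only if $d\le3$. In every dimension,*
$$\frac{2^d\Delta_d}{\omega_d}\le\kappa_d\le2(d+2)^2\,\frac{2^d\Delta_d}{\omega_d}.$$

Thus $\kappa_1=3/2$, $\kappa_2=6/\pi$ and $\kappa_3=15/(2\pi)$. From dimension four on, the uniform distribution no longer minimizes the energy asymptotically. Finding the exponential growth rate of $\omega_d\kappa_d$ is equivalent to finding the exponential decay rate of $\Delta_d$.

## 6 Confidence scores under shape assumptions

Theorem 2 reduces the statistical question to counting. The two families below are convex but not symmetric.

**Theorem 5.** *The following hold for all $\alpha,\delta$ and all sufficiently small $\epsilon$.*

1. *For nondecreasing rules on $[0,1]$, $m_{\mathcal F}=\Theta\big(\epsilon^{-3}\ln(1/\delta)/\alpha\big)$.*
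2. *For convex $1$-Lipschitz rules on $[0,1]^d$, $m_{\mathcal F}=\Theta\big(\epsilon^{-2-d/2}\ln(1/\delta)/\alpha\big)$. The constants and the threshold on $\epsilon$ depend only on $d$.*

## References

[1] N. Ananthakrishnan, S. Ben-David, T. Lechner. Pointwise confidence scores with provable guarantees. 2020. *CEUR Workshop Proceedings* 2808.

[2] N. Ananthakrishnan, S. Ben-David, T. Lechner, R. Urner. Identifying regions of trusted predictions. *UAI*, 2021.

[3] R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[4] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[5] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

[6] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104.

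[7] Y. Zhu, R. Nowak. Efficient active learning with abstention. arXiv:2204.00043.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[9] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

[10] T. Armstrong, M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 2018.

[11] T. Cai, M. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 2004.

[12] T. Cai, M. Low, Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 2013.

[13] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[14] J. Sacks, D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.*, 1978.

[15] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

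[16] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.

[17] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. arXiv:2010.09686.

[18] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[19] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.

[20] L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[22] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[23] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

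[24] R. Askey. Radial characteristic functions. Technical report, University of Wisconsin, 1973.

[25] B. Golubov. On Abel–Poisson type and Riesz means. *Analysis Mathematica*, 1981.

[26] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

## Appendix

### Useful lemmas

We use the following known facts.

**(F1)** $H$ is jointly convex, $\sqrt H$ is a metric, and $(a-b)^2/2\le H(a,b)\le|a-b|$. For $a,b\in[\frac14,\frac34]$, also $H(a,b)\le(a-b)^2$. Samples of size $m$ from $(\mu,f)$ and $(\mu,g)$ have squared total variation distance at most $2m\int H(f,g)\,d\mu$.

**(F2)** [20] If the likelihood ratio of $(\mu,f)$ to $(\mu,g)$ is at most $\Lambda$, then the KL divergence of the first from the second is at most $(4+2\ln\Lambda)\int H(f,g)\,d\mu$.

**(F3)** [21] For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

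**(F4)** [22] Points $x_1,\dots,x_N$ are *$\gamma$-shattered* if there are levels $t_j$ and rules $f_\sigma$, for $\sigma\in\{\pm1\}^N$, with $\sigma_j(f_\sigma(x_j)-t_j)\ge\gamma$ for all $j$. Suppose a countable family $\gamma$-shatters at most $N(\gamma)<\infty$ points, for each $\gamma>0$. Then with probability at least $1-\delta$, all its empirical square losses are within $\rho$ of their expectations, at a sample size that depends only on $\rho$, $\delta$ and $N(\cdot)$.

**(F5)** (Turán; [23]) A graph with $s$ vertices and average degree $t$ has an independent set of size at least $s/(t+1)$. In a finite graph with independence number at most $N$, two i.i.d. vertices, from any distribution, are equal or adjacent with probability at least $1/N$.

**(F6)** [24, 25] The function $(1-|z|)_+^p$ is positive definite on $\mathbb R^d$ if and only if $p\ge(d+1)/2$.

**(F7)** (Minkowski) A nonnegative affine function on a compact convex subset of $\mathbb R^d$ takes at least $1/(d+1)$ of its maximum at the centroid. The centroid is taken within the affine hull.

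**Lemma 4.** *Suppose $\mu\ge\frac{4\alpha}k\sum_{i=1}^k\delta_{x_i}$, and $f,g_i,h_i\in\mathcal F$ satisfy $g_i(x_i)-h_i(x_i)\ge2\epsilon$ for all $i$. For any good estimator there are an index $i$, a rule $u\in\{g_i,h_i\}$ and an event whose probability is at least $1/3$ under $(\mu,f)$ and at most $\delta$ under $(\mu,u)$.*

*Proof.* Under $f$, with probability at least $1-\delta$, at most $k/4$ indices receive wide intervals. So some $I(x_i)$ is narrow with probability at least $\frac34(1-\delta)\ge\frac23$. A narrow interval misses $g_i(x_i)$ or $h_i(x_i)$. Take the event $\{u(x_i)\notin I(x_i)\}$, for the rule $u$ that is missed more often. □

### Confidence scores for arbitrary families

**Proof of Theorem 1.**

*Lower bound.* Let $\mu$ be uniform on an $\epsilon$-star of length $s$, counting multiplicities. Each $u\in\{g_i,h_i\}$ has $\int H(f,u)\,d\mu\le2/s$, because the term $j=i$ contributes at most $1$ to the sum. Lemma 4 and (F1) give $(\frac13-\frac1{50})^2\le4m/s$. Hence $m\ge s/50$.

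*Shattered sets contain stars.* Suppose $N>k^2\log_2k$ points are $\gamma$-shattered. Split $[0,1]$ into $k$ equal cells. Draw $\sigma\in\{\pm1\}^N$ and $j_1,\dots,j_k\in[N]$ independently and uniformly.

Fix $i$ and condition on the $j_l$ with $l\ne i$. Group the sign vectors $\sigma'$ according to the cells containing $f_{\sigma'}(x_{j_l})$ for $l\ne i$. There are at most $k^k$ groups. A group on which $t$ coordinates are constant has probability at most $2^{-t}$. So the expected number of constant coordinates in the group of $\sigma$ is at most the entropy of the grouping, which is at most $k\log_2k$. Therefore $j_i$ is a constant coordinate with probability at most $k\log_2k/N$.

By a union bound, there is an outcome in which this happens for no $i$. Then for each $i$, the corresponding group of $\sigma$ contains a vector $\sigma^i$ with the opposite sign at $j_i$. Take the center $f_\sigma$ and the pairs $\{f_\sigma,f_{\sigma^i}\}$. By (F1), every cost is at most $(k-1)/k$, so we have a $\gamma$-star of length $k$. Thus finite star numbers imply the hypothesis of (F4).

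*The estimator.* Choose an integer $n>2\mathfrak s_{\mathcal F}(\epsilon/2)/\alpha$, and $\rho>0$ with $2n\sqrt{5\rho}\le\frac12$. Let $\hat L$ be the empirical square loss, and set
$$\mathcal V=\{g\in\mathcal F_0:\hat L(g)<\inf_{\mathcal F_0}\hat L+3\rho\}.$$
Let $I(x)$ be the smallest closed interval containing $g(x)$ for all $g\in\mathcal V$.

Work on the event of (F4) for $\mathcal F_0\cup\{f\}$. Since $f$ minimizes the expected loss, $\hat L(f)\le\inf_{\mathcal F_0}\hat L+2\rho$. Density of traces then gives $f(x)\in I(x)$ for all $x$ at once. It also gives $\inf_{\mathcal F_0}\hat L\le\hat L(f)$, so every $g\in\mathcal V$ has $\int(g-f)^2d\mu\le5\rho$.

Let $U$ be the set of $x$ at which two members of $\mathcal F_0$ satisfying this last bound differ by at least $\epsilon$. It contains every point with a wide interval. Attach to each $x\in U$ the first such pair in a fixed enumeration.

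Draw $n$ independent points from $\mu$. Given that a particular one lies in $U$, the expected cost of its pair on the others is at most $2n\sqrt{5\rho}\le\frac12$. Its cost is therefore at most $1$ with probability at least $\frac12$. The points in $U$ with cost at most $1$ form an $\epsilon/2$-star. Hence $n\mu(U)/2\le\mathfrak s_{\mathcal F}(\epsilon/2)$, and $\mu(U)<\alpha$. □

**Proof of Observation 1.** Let $(\xi_{xz})$ be a uniformly random $T\times T$ binary matrix, and let $k=\lceil2\log_2T\rceil$. Consider the event that, for some $k$-set $U$, the rows indexed by $U$ pairwise differ in at most $514$ of the columns indexed by $U$. Its probability is at most $T^k\big((k+1)^{514}2^{-k}\big)^{k-1}$, which tends to zero. Fix a matrix with no such set.

Let $\mathcal F_x$ consist of all rules with $g(x)=1$ and $g(z)=\frac12\pm\frac18\xi_{xz}$ for $z\ne x$, with arbitrary signs. Let $\mathcal F$ consist of the constant $\frac12$ and the members of all the $\mathcal F_x$.

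In a $\frac14$-star we must have $g_i\in\mathcal F_{x_i}$. By (F1), $H(p,q)+H(p,q')\ge(q-q')^2/4$. So each further copy of $x_i$ adds at least $1/16$ to the cost of $i$, and no point occurs more than $17$ times. Likewise, each star point $z\notin\{x_i,x_j\}$ with $\xi_{x_iz}\ne\xi_{x_jz}$ adds at least $1/256$ to the sum of the costs of $i$ and $j$. There are thus at most $512$ such points. The star therefore has fewer than $k$ distinct points, and $\mathfrak s_{\mathcal F}(\frac14)\le17k$.

Now let $\mu$ be uniform and $f=\frac12$. As in Lemma 4, some $I(x)$ is narrow with probability at least $\frac23$. It then misses $1$ with probability at least $\frac23-\delta$. Under a uniformly random member of $\mathcal F_x$, it misses $1$ with probability at most $\delta$. These two experiments coincide unless the sample contains $x$ or a repeated point, which has probability at most $m^2/T$. Hence $m^2/T\ge\frac12$. □

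### Confidence scores for convex families

**Proof of Lemma 1.** We may assume $\tau<1$. Suppose $N$ indices have $\Gamma\le\tau$, and fix a minimizing pair for each. Keep each element of $R$ independently with probability $q=1/(2\tau|R|)\le1$.

Given that one of the $N$ indices is kept, its expected cost on the other kept indices is at most $q\tau|R|=\frac12$. So its cost is at most $1$ with probability at least $\frac12$. Those of the $N$ indices that are kept and have cost at most $1$ form a star with center $f$. Thus $qN/2\le s$. □

**Proof of Lemma 2.** Write $\Gamma=\Gamma(f,R,i)$. If $\Gamma=0$, take $b=A=B=0$. Otherwise, for $b\ge0$, real functions $\phi,\psi$ of $(j,y)$, and $g,h\in Q$, let
$$\Psi=\big(\mathbb E_fe^\phi+\mathbb E_ge^{-\phi}-2\big)+\big(\mathbb E_fe^\psi+\mathbb E_he^{-\psi}-2\big)+b(g_i-h_i-2\epsilon).$$
This is convex in $(b,\phi,\psi)$ and affine in $(g,h)$.

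Since $\inf_t(pe^t+qe^{-t})=2\sqrt{pq}$, the infimum of the first bracket is $-2$ times the average of $H(f_j,g_j)$ over $R\setminus\{i\}$. The same holds for the second bracket, with $h$ in place of $g$. So $\inf_{b,\phi,\psi}\Psi\le-2\Gamma$ if $g_i-h_i\ge2\epsilon$, and the infimum is $-\infty$ otherwise. By (F3), a single triple $(b,\phi,\psi)$ has $\Psi\le-\Gamma$ for all $g,h\in Q$. Put
$$c_+=\max_{g\in Q}\big(\ln\mathbb E_ge^{-\phi}+bg_i\big),\qquad c_-=\max_{h\in Q}\big(\ln\mathbb E_he^{-\psi}-bh_i\big).$$
Then $A=\phi+c_+$ and $B=-\psi-c_-$ satisfy (1).

Apply Cauchy–Schwarz, and then use $\ln t\le t-1$ to compare with $\Psi$ at the maximizing $g$ and $h$. This gives
$$2\ln\mathbb E_fe^{(A-B-2\epsilon b)/2}\le\ln\mathbb E_fe^\phi+\ln\mathbb E_fe^\psi+c_++c_--2\epsilon b\le-\Gamma,$$
which is (2). □

**Proof of Lemma 3.** Algorithm 1 reads $2^L-1<n/2$ labels, so $|R|\ge n/2$ throughout. Also $\bar f\in Q$ by convexity.

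*Step 1: validity for any prior.* Fix $g\in Q$ and $i$. Given the past, the next pair $(j,y_j)$ has the law defining $\mathbb E_g$. By (1), within an epoch, both $\exp\sum(bg_i-A)$ and $\exp\sum(B-bg_i)$ are supermartingales starting at $1$. Markov's inequality gives $\Pr[g_i\notin J_k]\le2e^{-k-3}$. The sum over $k\ge1$ is less than $1/10$.

*Step 2: width under the prior.* Draw $g\sim\pi$, draw the labels from $g$, and draw $i$ uniformly and independently. By the *history* we mean the indices and labels read so far. It determines $\bar f$ and $R$.

The target followed by the indices read is a uniformly random sequence of distinct indices, independent of $g$ and of the label vector. This has two consequences.

- Given the history, $i$ is uniform on $R$. By Lemma 1, at each step $\Gamma=\Gamma(\bar f,R,i)$ satisfies $\Pr[\Gamma\le\tau]\le4s\tau$ for all $\tau\ge1/n$.
- Given the history and $i$, the next pair has the law defining $\mathbb E_{\bar f}$. By (2), within an epoch, $Z=\exp\frac12\sum(A-B-2\epsilon b+\Gamma)$ is a supermartingale starting at $1$.

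Epoch $k$ has $T_k=n2^{-k-1}$ steps. Let $G_k$ be the sum of $\Gamma$ over these steps, and let $u_k=2(k+5)$. If $G_k\le u_k$, then at least half the steps have $\Gamma\le2u_k/T_k$. By the first consequence and Markov's inequality,
$$\Pr[G_k\le u_k]\le\frac{16su_k}{T_k}=64(k+5)2^k\,\frac sn .$$

If $J_k$ is wide, add its first constraint at the upper endpoint to its second constraint at the lower endpoint. This gives $\sum(A-B-2\epsilon b)\ge-2(k+3)$. If in addition $G_k>u_k$, then $Z\ge e^2$ at the end of the epoch. Conditionally on $i$ and the earlier epochs, this has probability at most $e^{-2}<\frac14$.

Let $p_k$ be the probability that $J_L,\dots,J_k$ are all wide, with $p_{L+1}=1$. We have shown that
$$p_k\le64(k+5)2^k\,\frac sn+\frac{p_{k+1}}4 .$$
Unrolling the recursion gives
$$p_1\le\frac{256s}n\sum_{k\ge1}(k+5)2^{-k}+4^{-L}=\frac{1792s}n+\frac4{n^2}\le\frac{1800s}n .$$

*Step 3: removing the prior.* For a finite mixture of copies of Algorithm 1 and $y\in\{0,1\}^n$, let $w(y)$ be the probability of a wide output on labels $y$, with a uniform target. These vectors $w$ form a convex set.

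Let $\mathcal M$ be the convex hull of the laws of $y$ under the members of $Q$. It is compact, and each of its elements is the law of $y$ under a finitely supported prior. By (F3) and Step 2,
$$\inf_w\max_{P\in\mathcal M}\sum_yP(y)w(y)=\max_{P\in\mathcal M}\inf_w\sum_yP(y)w(y)\le\frac{1800s}n .$$
So some mixture has property 2. By Step 1, every mixture has property 1. □

**Proof of Theorem 2(a).** The lower bound is part of Theorem 1. Let $s=\mathfrak s_{\mathcal F}(\epsilon)<\infty$. If $s=0$, the interval $\{g(x):g\in\mathcal F\}$ is always narrow and no sample is needed. Otherwise, let $n$ be the least power of two that is at least $60000s/\alpha$.

*A measurable choice of $Q$.* Fix $z\in X^n$. Let $Q_l$ be the convex hull of the closed dyadic subcubes of $[0,1]^n$ of side $2^{-l}$ that meet the trace on $z$. The trace is compact and convex, so these rational polytopes decrease to it.

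Some $Q_l$ is $s$-thin. Otherwise, along a subsequence, the same $s+1$ coordinates would form a star with convergent witnesses. The conditions of Definition 2 are closed, so the limits would give an $\epsilon$-star of length $s+1$ for $\mathcal F$.

Enumerate the $s$-thin rational polytopes, and fix a procedure from Lemma 3 for each. Let $Q(z)$ be the first one that contains the trace. Containment can be checked on $\mathcal F_0$, so $Q(z)$ is measurable in $z$.

*One block.* Given $n-1$ examples and a test point $x$, insert $x$ among the sample points at a uniformly random position $i$. Call the resulting tuple $z$, and run the procedure for $Q(z)$ with target $i$.

Given $z$ and $i$, the labels are independent coins whose biases come from a member of $Q(z)$. So for each $x$, the output misses $f(x)$ with probability at most $1/10$.

If $x\sim\mu$, then $z\sim\mu^n$ independently of $i$. So the expected mass of the points with wide output is at most $2000s/n\le\alpha/30$. Call the block *bad* if this mass exceeds $\alpha/3$. This has probability at most $1/10$.

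*Voting.* Take $N=\lceil50\ln(1/\delta)\rceil$ blocks, with independent samples and independent randomization. Let $I(x)$ be the smallest interval containing every $\theta$ that lies in at least $4N/5$ of the block intervals. By Hoeffding's inequality, $\Pr[f(x)\notin I(x)]\le e^{-N/50}\le\delta$. Similarly, with probability at least $1-\delta$, at most $N/5$ blocks are bad.

Work on the latter event. If $I(x)$ is wide, at least $3N/5$ block intervals contain both its endpoints and are therefore wide. At least $2N/5$ of these come from blocks that are not bad. The mass of such $x$ is at most $(N\alpha/3)/(2N/5)<\alpha$. The sample size is $N(n-1)=O(s\ln(1/\delta)/\alpha)$. □

**Proof of Theorem 2(b).** We modify a star so that all its witnesses agree at one point, and then place most of the mass on that point. Take any $(1+\eta)\epsilon$-star of length $s\ge1000/(\eta\epsilon)^2$, and put $\theta=\eta/4$.

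Draw an arc $i\to j$, for $j\ne i$, if $g_i$ or $h_i$ differs from $f$ by more than $\theta\epsilon/2$ at $x_j$. By (F1), out-degrees are at most $128/(\eta\epsilon)^2$. So some index, which we rename $0$, meets at most $256/(\eta\epsilon)^2$ arcs. Delete it and its neighbors. At least $s/2$ indices remain.

Let $v=(g_0+h_0)/2$. For each remaining $i$ and each $u\in\{g_i,h_i\}$, define $t_u$ by
$$u(x_0)-f(x_0)+\theta t_u\big(g_0(x_0)-h_0(x_0)\big)=0 .$$
Then $|t_u|\le\frac14$, so $v_u=v+t_u(g_0-h_0)$ lies in $\mathcal F$. So do
$$f'=\frac{f+\theta f+\theta v}{1+2\theta},\qquad u'=\frac{u+\theta f+\theta v_u}{1+2\theta}.$$
These rules have four properties.

1. By the choice of $t_u$, we have $u'(x_0)=f'(x_0)$.
2. Since $|g_0(x_i)-h_0(x_i)|\le\theta\epsilon$,
$$g_i'(x_i)-h_i'(x_i)\ge\frac{2(1+4\theta)\epsilon-\theta^2\epsilon/2}{1+2\theta}\ge2\epsilon .$$
3. Each label is at most twice as likely under $v$ as under $v_u$. So the likelihood ratio of $f'$ to $u'$ is at most $(1+\theta)/\theta\le5/\eta$.
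4. By (F1), at every point
$$H(f',u')\le H(f,u)+H(v,v_u)\le H(f,u)+4H(f,g_0)+4H(f,h_0).$$
The sum over the remaining indices is therefore at most $2+4=6$.

Let $\mu$ put mass $1-4\alpha$ on $x_0$ and spread mass $4\alpha$ evenly over the remaining indices. By (F2), the KL divergence of $(\mu,f')$ from each $(\mu,u')$ is at most $(4+2\ln(5/\eta))\cdot48\alpha/s$. Lemma 4 and the data processing inequality give
$$m\,\big(4+2\ln(5/\eta)\big)\frac{48\alpha}s\ \ge\ \frac13\ln\frac1\delta-\ln2\ \ge\ \frac17\ln\frac1\delta .\qquad\square$$

### Confidence scores using Lipschitz assumption

**Proof of Theorem 3.**

*No overestimation.* Condition on the sample points, and suppose $V>a$. If $K_i>0$, then $|f(x_i)-f(x)|\le\epsilon(1-K_i)$. Hence $|\sum K_i(f(x_i)-f(x))|\le\epsilon(W-V)$. By Hoeffding's inequality, $|\sum K_i(y_i-f(x_i))|\le\epsilon\sqrt{aV}$ with probability at least $1-\delta$. On that event the interval contains $f(x)$. It is narrow because $V>a$.

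*Non-redundancy.* Let $v(x)=m\int K(x,z)^2d\mu(z)$ be the mean of $V$. For $U=\{v\le t\}$, the definition of $D$ gives
$$\mu(U)^2/D\le\int_U\int_UK^2\,d\mu\,d\mu\le t\mu(U)/m .$$
So $\mu\{v\le t\}\le Dt/m$. For $v\ge a$, the Chernoff bound gives $\Pr[V\le a]\le e^{-v}(ev/a)^a\le e^{-(\sqrt v-\sqrt a)^2}$.

Put $\beta=\sqrt{\ln(2/(\delta\epsilon))}\ge1$, $t_0=(\sqrt a+\beta)^2$ and $Z=\mu\{x:V\le a,\ v>t_0\}$. For $u\ge\beta$ we have $(\sqrt a+u)^2\le t_0u^2/\beta^2$. Therefore
$$\mathbb EZ\le\int_\beta^\infty2ue^{-u^2}\,\mu\{v\le(\sqrt a+u)^2\}\,du\le\frac{Dt_0}m(1+\beta^{-2})e^{-\beta^2}\le\frac{\delta\epsilon Dt_0}m .$$
By Markov's inequality, with probability at least $1-\delta$ the points with wide intervals have mass at most $(1+\epsilon)Dt_0/m\le\alpha$.

*Lower bound.* The empirical measure of $N$ draws from a measure has expected energy at most $1/N$ above the energy of that measure. So there are finite sets whose minimal energy $E$ is arbitrarily close to $1/D$. Let $\nu$ be a minimizer on such a set. By the first-order condition, $\int K(x,z)^2d\nu(z)=E$ for every $x$ in its support.

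There are $M$ disjoint open balls of radius $r$. One of them, with center $x_0$, has $\nu$-mass at most $1/M$. Let $\nu'$ be $\nu$ conditioned on the complement of this ball. For $\gamma\in(0,1]$, set $p=(1+\gamma)\alpha$ and $\mu=(1-p)\delta_{x_0}+p\nu'$. Every $x$ in the support of $\nu'$ satisfies
$$\int K(x,z)^2d\mu(z)\le\frac{pE}{1-1/M}.$$

Take $f=\frac12$ and any good estimator. With probability at least $1-\delta$, the points with narrow intervals have $\nu'$-mass at least $\gamma/(1+\gamma)$. As in Lemma 4, there are $x$ in the support of $\nu'$ and a sign such that $u=\frac12\pm\epsilon K(x,\cdot)\in\mathcal F$ has the following property. The event $u(x)\notin I(x)$ has probability at least $\gamma/5$ under $f$, and at most $\delta$ under $u$.

Let $\Lambda$ be the likelihood ratio of $f$ to $u$ on the whole sample. Hölder's inequality gives $(\gamma/5)^{1+\gamma}\le\delta^\gamma\,\mathbb E_f\Lambda^\gamma$. The Taylor coefficients of $(1-t)^{-\gamma}$ are nonincreasing, so
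$$\frac{(1+t)^{-\gamma}+(1-t)^{-\gamma}}2\le1+\frac{\gamma(1+\gamma)}2\cdot\frac{t^2}{1-t^2}.$$
Applying this with $t=2\epsilon K(x,z)$ yields
$$\ln\mathbb E_f\Lambda^\gamma\le\frac{2m\gamma(1+\gamma)^2\epsilon^2\alpha E}{(1-4\epsilon^2)(1-1/M)} .$$
Letting $E\to1/D$, we obtain
$$m\ge\frac{(1-4\epsilon^2)(1-1/M)}{(1+\gamma)^2}\cdot\frac D{2\epsilon^2\alpha}\Big[\ln\frac1\delta-\Big(1+\frac1\gamma\Big)\ln\frac5\gamma\Big].$$

For $\gamma=1$ the bracket is at least $\frac16\ln(1/\delta)$. For $\gamma=(\ln(1/\delta))^{-1/2}$ it is $(1-o(1))\ln(1/\delta)$. Finally, $\beta^2/a\le2\epsilon^2(1+\ln(1/\epsilon))$, which is bounded and tends to zero with $\epsilon$. So the upper bound matches in both cases. □

**Proof of Theorem 4.** Rescale so that $r=1$ and the cube has side $R=\lambda/\epsilon$. Write $D(R)$ for its capacity.

Capacity is monotone under inclusion. It is also subadditive: if $\nu$ gives masses $p_l$ to disjoint sets of capacities $D_l$ that cover the space, its energy is at least $\sum p_l^2/D_l\ge1/\sum D_l$. Thus $D(R)\le\lceil R/R_0\rceil^dD(R_0)$ for every $R_0$, and $D(R)/R^d$ converges to its infimum $\kappa_d$. Theorem 3 gives the formula for $m_{\mathcal F}$.

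Let $k(z)=(1-|z|)_+^2$, with Fourier transform $\hat k$. Then $\hat k(0)=\int k=2\omega_d/((d+1)(d+2))$. The uniform distribution has energy at most $\hat k(0)/R^d$, so $\kappa_d\ge1/\hat k(0)$.

If $d\le3$, then by (F6) the form $\langle\nu,\sigma\rangle=\iint k(x-z)\,d\nu\,d\sigma$ is positive semidefinite. Let $\sigma$ be Lebesgue measure on $[-1,R+1]^d$. Every probability measure $\nu$ on the cube has $\langle\nu,\sigma\rangle=\hat k(0)$, and $\langle\sigma,\sigma\rangle\le\hat k(0)(R+2)^d$. Cauchy–Schwarz gives $\langle\nu,\nu\rangle\ge\hat k(0)/(R+2)^d$. So $\kappa_d=1/\hat k(0)$.

If $d\ge4$, then (F6) and Bochner's theorem give $\xi\ne0$ with $\hat k(\xi)<0$. The density on the cube proportional to $1+\cos(\xi\cdot z)$ has energy $\big(\hat k(0)+\hat k(\xi)/2+o(1)\big)/R^d$. So $\kappa_d>1/\hat k(0)$.

Finally, let $N(\rho)$ be the largest number of points of the cube at mutual distances at least $\rho$. As $R\to\infty$, $N(\rho)\sim\Delta_d(2R/\rho)^d/\omega_d$. The uniform distribution on such a set shows that $D(R)\ge N(1)$.

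In the other direction, $k(z)\ge\theta^2$ when $|z|<1-\theta$. Applying (F5) to finitely supported measures gives $D(R)\le\theta^{-2}N(1-\theta)$. For $\theta=2/(d+2)$ we have $\theta^{-2}(1-\theta)^{-d}\le e^2(d+2)^2/4\le2(d+2)^2$. □

### Confidence scores using shape assumptions

**Proof of Theorem 5.** By Theorem 2 with $\eta=1$, it suffices to show that the star numbers have orders $\epsilon^{-3}$ and $\epsilon^{-2-d/2}$.

*Large stars.* For monotone rules, take $\lfloor1/(2\epsilon)\rfloor-1$ increasing points, and give the $j$th the value $\frac14+j\epsilon$. Changing any one value by $\pm\epsilon$ preserves monotonicity.

For convex rules, take $f(x)=\frac12+|x|^2/(8d)$ and a grid of spacing $4\sqrt{d\epsilon}$. At a grid point, let $h=f$, and let $g$ be the maximum of $f$ and its tangent plane there raised by $2\epsilon$. Then $g=f$ at all other grid points.

In both cases the values lie in $[\frac14,\frac34]$ for small $\epsilon$. By (F1), repeating each point $\lfloor1/(4\epsilon^2)\rfloor$ times gives an $\epsilon$-star of the required length.

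*Thinning.* Take an $\epsilon$-star of length $s$, and let $\gamma=\epsilon/(4(d+1))$, with $d=1$ for monotone rules. For each $i$, at most $2/\gamma^2$ other indices $j$ have $|g_i-f|>\gamma$ or $|h_i-f|>\gamma$ at $x_j$. By (F5), we can retain at least $\gamma^2s/5$ indices among which this never happens.

Call a retained index *upper* if $g_i(x_i)\ge f(x_i)+\epsilon$. Otherwise $h_i(x_i)\le f(x_i)-\epsilon$, and we call it *lower*. It remains to bound the number of indices of each type by $O(1/\epsilon)$ for monotone rules and by $O(\epsilon^{-d/2})$ for convex rules.

*Monotone rules.* If $i\ne j$ are upper and $x_i\le x_j$, then
$$f(x_j)\ge g_i(x_j)-\gamma\ge f(x_i)+\epsilon-\gamma .$$
So there are $O(1/\epsilon)$ upper indices. The lower indices are symmetric.

*Convex rules.* A convex $1$-Lipschitz function on the cube has a subgradient of norm at most $1$ at each point. We will find vectors $v_i$ with $|v_i|\le1$ such that distinct indices of the same type satisfy
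$$(v_i-v_j)\cdot(x_i-x_j)\ge\epsilon/(d+1).\tag{3}$$
Since $|p+q|^2\ge4\,p\cdot q$, the points $x_i+v_i\in[-1,2]^d$ of one type are then at least $2\sqrt{\epsilon/(d+1)}$ apart. There are therefore $O(\epsilon^{-d/2})$ of them. This packing device goes back to Dudley [26].

For upper $i$, let $v_i$ be a subgradient of $g_i$ at $x_i$. Then $f(x_j)+\gamma\ge f(x_i)+\epsilon+v_i\cdot(x_j-x_i)$. Adding the same inequality with $i$ and $j$ exchanged gives (3).

For lower $i$ and $l$, put
$$G_{il}(v)=f(x_l)-f(x_i)-v\cdot(x_l-x_i)+2\gamma .$$
Let $V_i$ be the set of $v$ with $|v|\le1$ and $G_{il}(v)\ge0$ for all lower $l$.

Let $j\ne i$ be lower, and let $v$ be a subgradient of $h_j$ at $x_i$ with $|v|\le1$. We have $h_j(x_i)\ge f(x_i)-\gamma$, and $h_j(x_l)\le f(x_l)+\gamma$ for all lower $l$. Hence $v\in V_i$. Since $h_j(x_j)\le f(x_j)-\epsilon$, also $G_{ij}(v)\ge\epsilon$.

Let $v_i$ be the centroid of $V_i$. By (F7), $G_{ij}(v_i)\ge\epsilon/(d+1)$ for every lower $j\ne i$. Therefore
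$$(v_i-v_j)\cdot(x_i-x_j)=G_{ij}(v_i)+G_{ji}(v_j)-4\gamma\ge\frac\epsilon{d+1},$$
which is (3). □
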